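# Time-Sharing in One-Shot Multiparty State Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that state merging protocols can be time-shared even when the parties hold only one copy of the state. Suppose that $m$ senders can merge a finite-dimensional state by any of $k$ LOCC protocols, with errors $\epsilon_1,\dots,\epsilon_k$ measured as one minus the fidelity. Then, for $0<\delta<1$, every convex combination of the $k$ entanglement costs is achieved by a one-way protocol with error at most $2\sum_j\epsilon_j+\delta$, using at most $(\log k+3)\log(12km/\delta)$ extra ebits per sender. This error bound is independent of $m$, whereas the one obtained from known decoupling theorems grows exponentially with $m$. Examples show that 2 is the best constant valid for all $k$ with a dimension-independent overhead, and that one-way time-sharing of two protocols can require an overhead of order $\log(m/\delta)$. With a larger overhead, the method also gives a union bound over cuts with the optimal constant.

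## I. Introduction

The rate regions of network information theory are usually convex for a simple reason. Given two protocols and many copies of a source, the parties can run the first protocol on some of the copies and the second on the rest. This is time-sharing, and it is the standard way to fill in the Slepian–Wolf region [1] between its corner points. Horodecki, Oppenheim and Winter [2] used it for the same purpose in quantum state merging, where $m$ senders transfer their shares of a state to a receiver by local operations and classical communication (LOCC), each consuming or gaining some ebits.

A single copy cannot be divided in this way, and one-shot regions can be very far from convex. Consider a channel which delivers an $n$-bit message from either of two senders, provided that the other stays silent. One use of it cannot carry $n/2$ bits from each.

One-shot merging has accordingly been developed by methods that avoid time-sharing. The single-sender problem was treated by Berta [3] and sharpened in [4–6]. Dutil and Hayden [7] gave a protocol for $m$ senders which reaches intermediate costs directly, subject to one min-entropy inequality for each set of senders, or *cut*. They conjectured that these entropies can be smoothed separately, a question tied to the simultaneous smoothing problem [8]. Colomer and Winter [9] obtained separately smoothed bounds by a telescoping argument, which was found independently by Cheng, Gao and Berta [10] and extended by Sen [11]. Rate splitting has served as another substitute in one-shot channel coding [12].

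We ask whether time-sharing really has to be given up. If one copy of a state can be merged at cost $E^{(1)}$, and also at cost $E^{(2)}$, by protocols about which we know nothing else, can it be merged at cost $\frac12(E^{(1)}+E^{(2)})$?

The best answer we can extract from the literature goes through the cuts. A protocol with error $\epsilon$ bounds the min-entropy of every cut at a smoothing parameter of order $\sqrt\epsilon$. These bounds are linear in the cost, so they hold at the midpoint. Inserting them into Theorem 3.2 and Corollary 3.4 of [9] gives a protocol near the midpoint, with an error bound of order $3^m\sqrt\epsilon$. This is useful for a fixed number of senders, but it says nothing unless $\epsilon$ is exponentially small in $m$. We will see that an exponential loss is unavoidable if one knows only that each cut can be handled with error $\epsilon$.

Our main result is that the errors simply add, up to a factor of two, for any number of senders. The idea is as follows. Each protocol yields a vector close to the input $|\psi\rangle$ which satisfies all the cut inequalities for that protocol's cost. Let $|a\rangle$ and $|b\rangle$ be the vectors for the two protocols. Classically, one would now intersect two typical sets. Instead we put one vector in the ket and the other in the bra. The operator $|a\rangle\langle b|$ need not be positive, but on every cut its collision entropy obeys the better of the two bounds. A truncation argument converts this operator back into a vector, so the step can be repeated.

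Several ingredients are adapted from earlier work. Regula and Tomamichel [13] showed the value of non-positive smoothing operators and of the Bures norm in single-party decoupling. Our second-moment estimate follows [7, 9]. The truncation is of Datta–Renner type [14, 15]. Truncating a random matrix and then projecting back onto its coefficients is familiar from proofs of noncommutative Khintchine inequalities [16]. To our knowledge, combining two protocols through the ket and the bra is new, as is the resulting time-sharing theorem.

**Structure of the paper:** Section II states the main theorem. Section III extracts a vector from an arbitrary protocol, and Section IV turns such a vector into a protocol. Section V shows how to combine two vectors and proves the theorem. Section VI gives examples which limit possible improvements. Section VII derives the union bound over cuts. Standard facts are collected in the appendix.

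**Notation:** All Hilbert spaces are finite-dimensional and logarithms are in base 2. A subset $T\subseteq[m]=\{1,\dots,m\}$ also denotes the system $\bigotimes_{i\in T}C_i$, and $\overline T$ is its complement. Superscripts on an operator indicate the systems left after a partial trace. For a vector $a$, not necessarily normalized, $a^{X}$ is the marginal of $|a\rangle\langle a|$ on $X$. For $E\in\mathbb R^m$ we put $E(T)=\sum_{i\in T}E_i$, and $E+s$ means that the number $s$ is added to every component. The maximally entangled state of Schmidt rank $K$ is $\Phi^K$. The fidelity of positive operators is $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$.

## II. Definitions and Main Result

Let $\psi$ be a pure state of senders $C=C_1\cdots C_m$, a receiver $B$ and a reference $R$. We write $\sigma=\psi^R$ and restrict $R$ to its support, so that $\sigma>0$.

**Definition 1 (Merging protocols).** Sender $i$ and the receiver initially share $\Phi^{K_i}$ on $C_i^0B_i^0$. A *merging protocol* is an LOCC operation among the senders and the receiver whose target is

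$$|\theta\rangle=|\psi\rangle^{\hat CBR}\otimes\bigotimes_{i=1}^m|\Phi^{L_i}\rangle^{C_i^1B_i^1}.$$

Here $\hat C$ is a copy of $C$ held by the receiver, and sender $i$ keeps $C_i^1$. The *error* is $1-F(\text{output},|\theta\rangle\langle\theta|)$. The protocol has *cost at most* $E$ if $\log K_i-\log L_i\le E_i$ for every $i$. It is *one-way* if each sender applies a single instrument and reports the outcome to the receiver, who then applies a channel.

This is the task of [7], with a different measure of error. An error $\epsilon$ in our sense corresponds to a trace-norm error between $2\epsilon$ and $2\sqrt{2\epsilon}$. Costs may be negative, and a general protocol may use any number of rounds among all the parties. We write $K_T=\prod_{i\in T}K_i$, $L_T=\prod_{i\in T}L_i$ and $L=L_{[m]}$.

**Theorem 2 (One-shot time-sharing).** *Suppose that, for $j=1,\dots,k$, the state $\psi$ has a merging protocol with cost at most $E^{(j)}$ and error at most $\epsilon_j$. Let $\lambda$ be a probability distribution on $[k]$ with Shannon entropy $H(\lambda)$, and let $0<\delta<1$. Then $\psi$ has a one-way merging protocol with cost at most*

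$$\sum_{j=1}^k\lambda_jE^{(j)}+\bigl(H(\lambda)+3\bigr)\log\frac{12km}{\delta}$$

*and error at most $2\sum_{j}\epsilon_j+\delta$.*

By Carathéodory's theorem, every point of a convex hull in $\mathbb R^m$ is a combination of at most $m+1$ points. The whole one-shot cost region is therefore approximately convex.

**Corollary 3.** *Let $E$ lie in the convex hull of the costs at which $\psi$ can be merged with error at most $\epsilon$, and let $0<\delta<1$. Then $\psi$ has a one-way protocol with error at most $2(m+1)\epsilon+\delta$ and cost at most*

$$E+\bigl(\log(m+1)+3\bigr)\log\frac{12m(m+1)}{\delta}.$$

## III. Conditions Satisfied by Every Protocol

We will often use the following criterion. A vector $a$ on $CBR$ satisfies $a^{TR}\le\mu\,I^T\otimes\sigma$ if and only if

$$|\langle u\otimes v|a\rangle|^2\le\mu\,\|\sigma^{1/2}u\|^2\|v\|^2\qquad\text{for all }u\in TR,\ v\in\overline TB.\tag{1}$$

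Indeed, the maximum of the left side over unit vectors $v$ is $\langle u|a^{TR}|u\rangle$.

The next proposition extends the single-sender converse. It provides one vector that works for all cuts, which we call a *witness* for the protocol.

**Proposition 4 (Compare to the converses of [3, 4]).** *If $\psi$ has a merging protocol with cost at most $E$ and error at most $\epsilon$, then there is a vector $a$ on $CBR$ such that $\langle\psi|a\rangle\ge1-\epsilon$ and*

$$a^{TR}\le2^{E(T)}\,I^T\otimes\sigma\qquad\text{for all }T\subseteq[m].\tag{2}$$

*In particular, $\|a\|\le1$ and $\|\psi-a\|^2\le2\epsilon$.*

**Proof.** An LOCC operation has Kraus operators $\Gamma_x$ which are tensor products over the parties and satisfy $\sum_x\Gamma_x^\dagger\Gamma_x=I$. Let $\Phi=\bigotimes_i\Phi^{K_i}$. The fidelity $F$ of the protocol obeys $F^2=\sum_x|\langle\theta|\Gamma_x|\psi\otimes\Phi\rangle|^2$. Hence there are coefficients with $\sum_x|z_x|^2=1$ for which

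$$|\hat a\rangle=\sum_xz_x\Gamma_x^\dagger|\theta\rangle\qquad\text{satisfies}\qquad\langle\psi\otimes\Phi|\hat a\rangle=F.$$

Fix $T$, and let $T^0$ and $T^1$ be the initial and final ancillas of the senders in $T$. Write $\Gamma_x=\Gamma_x'\otimes\Gamma_x''$, where $\Gamma'_x$ belongs to those senders. The target has marginal $\theta^{T^1R}=L_T^{-1}I\otimes\sigma$. For $u\in TT^0R$ and $v$ in the remaining systems, the Cauchy–Schwarz inequality and criterion (1) give

$$
|\langle u\otimes v|\hat a\rangle|^2\le\sum_x|\langle\Gamma_x'u\otimes\Gamma_x''v|\theta\rangle|^2
\le\frac1{L_T}\sum_x\|\Gamma_x(\sigma^{1/2}u\otimes v)\|^2=\frac{\|\sigma^{1/2}u\|^2\|v\|^2}{L_T}.
$$

Thus $\hat a^{TT^0R}\le L_T^{-1}I\otimes\sigma$. Tracing out $T^0$ gives $\hat a^{TR}\le(K_T/L_T)\,I\otimes\sigma$.

Set $|a\rangle=(I\otimes\langle\Phi|)|\hat a\rangle$. Then $\langle\psi|a\rangle=F$ and $|a\rangle\langle a|\le\hat a^{CBR}$, which proves (2). The case $T=\emptyset$ gives $\|a\|\le1$, so $\|\psi-a\|^2\le2-2F\le 2\epsilon$. ∎

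## IV. From a Witness to a Protocol by Random Measurements

Conversely, a vector satisfying the cut inequalities yields a protocol. Its error is governed by the *square* of the distance from that vector to $\psi$.

**Proposition 5 (Compare to Theorem 11 of [7]).** *Let $c$ be a vector on $CBR$ with $c^{TR}\le2^{E(T)}I\otimes\sigma$ for all nonempty $T$, and let $0<\delta<1$. Then $\psi$ has a one-way protocol with cost at most $E+\log(12m/\delta^2)$ and error at most $\|\psi-c\|^2+\delta/2$.*

We use random phases in place of the Haar unitaries of [7], which avoids divisibility conditions. Fix positive integers $K_i,L_i$. For each basis vector $|j\rangle$ of $C_i$, let $X_{i,j}$ be an $L_i\times K_i$ random matrix. All entries are independent and uniform on $\{\pm1,\pm\mathrm i\}/\sqrt{K_iL_i}$. Let $p$ denote their distribution.

The instrument of sender $i$ has one outcome for each value of $X_i=(X_{i,j})_j$, with Kraus operator

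$$\sqrt{p(X_i)K_i}\,\sum_j\langle j|\otimes X_{i,j}\;:\;C_iC_i^0\to C_i^1.$$

These operators form an instrument because $\mathbb E\,X_{i,j}^\dagger X_{i,j'}=\delta_{jj'}I/K_i$.

Write a vector on $CBR$ as $\phi=\sum|j_1\cdots j_m\rangle\otimes\phi_{j_1\cdots j_m}$. Regard each $\phi_{j_1\cdots j_m}$ as a matrix with rows indexed by $R$ and columns by $B$, and define

$$G_\phi=\sum_{j_1,\dots,j_m}X_{1,j_1}\otimes\cdots\otimes X_{m,j_m}\otimes\phi_{j_1\cdots j_m}.\tag{3}$$

The rows of $G_\phi$ are indexed by $C^1R$ and its columns by $B^0B$. On input $\psi\otimes\Phi$, the outcome $X=(X_1,\dots,X_m)$ leaves the unnormalized vector with coefficient matrix $\sqrt{p(X)}\,G_\psi$. Let $\omega$ be the random positive linear map determined by

$$\omega(|\phi\rangle\langle\chi|)=G_\phi G_\chi^\dagger.$$

As in [13], we measure deviations in the Bures norm. For $S>0$ with eigenvalues $s_r$, it is defined in an eigenbasis of $S$ by

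$$\|Z\|_S^2=\sum_{r,r'}\frac{2\,|Z_{rr'}|^2}{s_r+s_{r'}}.$$

For operators on $TR$ we abbreviate $\|\cdot\|_{I\otimes\sigma}$ to $\|\cdot\|_\sigma$. From now on, $\tau=I/L$ on $C^1$ and $S=\tau\otimes\sigma$. The proof of Proposition 5 needs two lemmas. In both, $\sigma$ may be any positive definite operator on $R$.

**Lemma 6 (Compare to Lemma 6 of [7] and Section 3 of [9]).** *For every operator $Z$ on $CBR$, we have $\mathbb E\,\omega(Z)=\tau\otimes Z^R$ and*

$$\mathbb E\,\|\omega(Z)-\tau\otimes Z^R\|_S^2\le\sum_{T\ne\emptyset}\frac{L_T}{K_T}\|Z^{TR}\|_\sigma^2,\qquad
\mathbb E\,\|\omega(Z)\|_S^2\le\sum_{T\subseteq[m]}\frac{L_T}{K_T}\|Z^{TR}\|_\sigma^2.\tag{4}$$

*In particular,*

$$\mathbb E\operatorname{Tr}G_\phi^\dagger G_\chi=\langle\phi|\chi\rangle.\tag{5}$$

**Proof.** For an operator $M$ on $C_i$, put

$$\mathcal D_i(M)=(\operatorname{Tr}M)\frac I{L_i},\qquad\Theta_i(M)=\sum_{j,j'}M_{jj'}X_{i,j}X_{i,j'}^\dagger-\mathcal D_i(M).$$

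The $(l,l')$ entry of $\Theta_i(M)$ is the sum of $M_{jj'}(X_{i,j})_{lt}\overline{(X_{i,j'})_{l't}}$ over all $j,j',t$ with $(j,l)\ne(j',l')$. The random monomials in this sum have mean zero, are mutually orthogonal, and have modulus $1/(K_iL_i)$. Summing over the $L_i^2$ entries gives

$$\mathbb E\,\Theta_i=0,\qquad\mathbb E\,\|\Theta_i(M)\|_2^2\le\|M\|_2^2/K_i.$$

Thus $\Theta_i$ has norm at most $K_i^{-1/2}$ as a map into the Hilbert space of random matrices. By independence, $\Theta_T=\bigotimes_{i\in T}\Theta_i$ is a tensor product of Hilbert space maps, so its norm is at most $K_T^{-1/2}$.

Expanding $\bigotimes_i(\mathcal D_i+\Theta_i)$, we find

$$\omega(Z)=\sum_{T\subseteq[m]}\frac{I}{L_{\overline T}}\otimes(\Theta_T\otimes\mathrm{id}_R)(Z^{TR}).$$

The term $T=\emptyset$ is $\tau\otimes Z^R$, and the others have mean zero. Terms with $T\neq T'$ are orthogonal in expectation, as one sees by averaging over a sender that belongs to just one of the two sets.

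In an eigenbasis of $\sigma$, the norm $\|\cdot\|_S^2$ gives the squared Hilbert–Schmidt norm of the $(r,r')$ block the weight $2L/(\sigma_r+\sigma_{r'})$. Applying the bound on $\Theta_T$ to each block, term $T$ contributes at most

$$L\cdot L_{\overline T}^{-1}K_T^{-1}\,\|Z^{TR}\|_\sigma^2=\frac{L_T}{K_T}\|Z^{TR}\|_\sigma^2.$$

This proves (4). Taking the trace of the mean gives (5). ∎

**Lemma 7 (One good side suffices).** *Let $Z=|a\rangle\langle b|+|b\rangle\langle a|$. If $a^{TR}\le\mu\,I\otimes\sigma$ and $\|b\|\le1$, then $\|Z^{TR}\|_\sigma^2\le8\mu$.*

**Proof.** Regard $a$ and $b$ as matrices $\mathsf A$ and $\mathsf B$ with rows indexed by $TR$. Then $Z^{TR}=\mathsf{AB}^\dagger+\mathsf{BA}^\dagger$, and the two terms have the same Bures norm. The hypothesis on $a$ says that $\|\sigma^{-1/2}\mathsf A\|_\infty^2\le\mu$. Since $2/(\sigma_r+\sigma_{r'})\le2/\sigma_r$,

$$\|\mathsf{AB}^\dagger\|_\sigma^2\le2\|\sigma^{-1/2}\mathsf{AB}^\dagger\|_2^2\le2\mu\|\mathsf B\|_2^2\le2\mu.$$

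The triangle inequality finishes the proof. ∎

**Proof of Proposition 5.** Choose integers with $10m/\delta^2\le2^{-E_i}K_i/L_i\le12m/\delta^2$. The cost is then as stated, and

$$\sum_{T\ne\emptyset}2^{E(T)}\frac{L_T}{K_T}\le\Bigl(1+\frac{\delta^2}{10m}\Bigr)^m-1\le\frac{\delta^2}8.$$

Let $g=\psi-c$. We may assume $\|g\|\le1$, since otherwise the error bound is trivial. Then $f=(\psi+g)/2$ has norm at most one, and

$$Z:=|\psi\rangle\langle\psi|-|g\rangle\langle g|=|c\rangle\langle f|+|f\rangle\langle c|.$$

Lemmas 6 and 7 give $\mathbb E\|\omega(Z)-\tau\otimes Z^R\|_S^2\le\delta^2$. As $\operatorname{Tr}S=1$, Lemma 13 implies $\mathbb E\|\omega(Z)-\tau\otimes Z^R\|_1\le\delta$. Now

$$G_\psi G_\psi^\dagger-S=\bigl(\omega(Z)-\tau\otimes Z^R\bigr)+G_gG_g^\dagger-\tau\otimes g^R,$$

so $\mathbb E\|G_\psi G_\psi^\dagger-S\|_1\le\delta+2\|g\|^2$.

Apply the Fuchs–van de Graaf inequality to the normalized states $\sum_Xp(X)|X\rangle\langle X|\otimes G_\psi G_\psi^\dagger$ and $\sum_Xp(X)|X\rangle\langle X|\otimes S$. It yields

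$$\mathbb E\,F(G_\psi G_\psi^\dagger,S)\ge1-\|g\|^2-\delta/2.$$

The target $\theta$ purifies $S$. If the receiver applies the Uhlmann decoder for each outcome, the squared fidelity of the protocol is $\mathbb E\,F(G_\psi G_\psi^\dagger,S)^2$. This is at least $\bigl(\mathbb E\,F(G_\psi G_\psi^\dagger,S)\bigr)^2$. ∎

## V. Time-Sharing on a Single Copy

### A. Fusing two witnesses

The next lemma takes the place of intersecting two typical sets. It starts from two vectors such that every cut is controlled by at least one of them, and it produces one vector that controls all the cuts. The squared distances to $\psi$ add with coefficient one, so no multiplicative loss in the error builds up when the lemma is iterated.

**Lemma 8 (Fusion).** *Let $\sigma$ be any positive definite operator on $R$, and let $\psi,a,b$ be vectors on $CBR$ of norm at most one. Let $\mu_T>0$, and suppose that for every $T\subseteq[m]$*

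$$a^{TR}\le\mu_T\,I\otimes\sigma\qquad\text{or}\qquad b^{TR}\le\mu_T\,I\otimes\sigma.$$

*Given $E\in\mathbb R^m$ and $\eta>0$, put $\Lambda=\frac2\eta\sum_{T\subseteq[m]}\mu_T2^{-E(T)}$. Then there is a vector $c$ of norm at most one such that*

$$\|\psi-c\|^2\le\|\psi-a\|^2+\|\psi-b\|^2+\eta,\tag{6}$$

$$c^{TR}\le\Lambda\,2^{E(T)}\,I\otimes\sigma\qquad\text{for all }T\subseteq[m].\tag{7}$$

**Proof.** By compactness of the unit ball and continuity of $\Lambda$ in $E$, it suffices to treat the case where each $2^{E_i}=K_i/L_i$ is rational. We use the random matrices (3) with these dimensions.

*Step 1: domination.* Let $Z=|a\rangle\langle b|+|b\rangle\langle a|$. Expanding both sides verifies the identity

$$|\psi\rangle\langle\psi|+|\psi-a-b\rangle\langle\psi-a-b|=Z+|\psi-a\rangle\langle\psi-a|+|\psi-b\rangle\langle\psi-b|.$$

Dropping the second term on the left and applying the positive map $\omega$ gives

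$$G_\psi G_\psi^\dagger\le\omega(Z)+G_{\psi-a}G_{\psi-a}^\dagger+G_{\psi-b}G_{\psi-b}^\dagger.\tag{8}$$

The operator $Z$ is symmetric in $a$ and $b$, so Lemma 7 gives $\|Z^{TR}\|_\sigma^2\le8\mu_T$ for *every* $T$. By Lemma 6,

$$\mathbb E\|\omega(Z)\|_S^2\le8\sum_T\mu_T2^{-E(T)}=4\Lambda\eta.\tag{9}$$

*Step 2: truncation.* Let $\Delta$ be the positive part of $G_\psi G_\psi^\dagger-\Lambda S$. Let $P$ project onto its support, and put $x=\operatorname{Tr}PS$. By (8) and Lemma 13,

$$
\begin{aligned}
\operatorname{Tr}\Delta&=\operatorname{Tr}PG_\psi G_\psi^\dagger-\Lambda x\\
&\le\|G_{\psi-a}\|_2^2+\|G_{\psi-b}\|_2^2+\|\omega(Z)\|_S\sqrt x-\Lambda x\\
&\le\|G_{\psi-a}\|_2^2+\|G_{\psi-b}\|_2^2+\frac{\|\omega(Z)\|_S^2}{4\Lambda}.
\end{aligned}
$$

Since $G_\psi G_\psi^\dagger\le\Lambda S+\Delta$, Lemma 14 provides, for each $X$, a matrix $Y$ with $YY^\dagger\le\Lambda S$ and $\|G_\psi-Y\|_2^2\le\operatorname{Tr}\Delta$. Averaging with (5) and (9), we obtain

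$$\mathbb E\|G_\psi-Y\|_2^2\le\|\psi-a\|^2+\|\psi-b\|^2+\eta.\tag{10}$$

*Step 3: return to the input space.* Define $c$ by requiring

$$\langle\phi|c\rangle=\mathbb E\operatorname{Tr}G_\phi^\dagger Y\qquad\text{for all }\phi.$$

By (5), $\langle\phi|\psi-c\rangle=\mathbb E\operatorname{Tr}G_\phi^\dagger(G_\psi-Y)$. The Cauchy–Schwarz inequality and (10) then give (6).

To check (7), take $u\in TR$ and $v\in\overline TB$, and put $u'=\sigma^{1/2}u$. By (3), $G_{u'\otimes v}$ is the tensor product of a matrix with $K_T$ columns and a matrix with $L_{\overline T}$ rows. Its rank is therefore at most $K_TL_{\overline T}$, and

$$
|\operatorname{Tr}G_{u\otimes v}^\dagger Y|\le\|S^{1/2}G_{u\otimes v}\|_1\|S^{-1/2}Y\|_\infty
\le\sqrt{\frac\Lambda L}\,\|G_{u'\otimes v}\|_1\le\sqrt{\frac{\Lambda K_T}{L_T}}\,\|G_{u'\otimes v}\|_2.
$$

Equation (5) gives $\mathbb E\|G_{u'\otimes v}\|_2\le\|u'\|\|v\|$, so (7) follows from criterion (1).

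Finally, if $\|c\|>1$, replace $c$ by $c/\|c\|$. This preserves (7). It also preserves (6), because projection onto the unit ball does not increase the distance to a point of that ball. ∎

### B. Proof of Theorem 2

**Proof.** Discard the protocols with $\lambda_j=0$. Take a Huffman tree for $\lambda$. It is a binary tree with $k$ leaves and $k-1$ internal nodes, and its mean leaf depth $\ell$ is at most $H(\lambda)+1$ [17].

For a node $\nu$, condition $\lambda$ on the leaves below $\nu$. Let $E^\nu$ be the resulting mean of the costs $E^{(j)}$, and let $\ell_\nu$ be the mean distance from $\nu$ to a leaf. Put $\eta=\delta/(2k)$ and $\kappa=6/\eta$. Working up from the leaves, we construct vectors $a_\nu$ of norm at most one such that

$$a_\nu^{TR}\le\bigl(\kappa\,m^{|T|}\bigr)^{\ell_\nu}\,2^{E^\nu(T)}\,I\otimes\sigma\qquad\text{for all }T\subseteq[m].\tag{11}$$

At leaf $j$, take the witness from Proposition 4. Its squared distance from $\psi$ is at most $2\epsilon_j$.

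Now let $\nu$ have children $\alpha,\beta$ with conditional probabilities $w,1-w$. Then

$$E^\nu=wE^\alpha+(1-w)E^\beta,\qquad\ell_\nu-1=w\ell_\alpha+(1-w)\ell_\beta.$$

The smaller of two positive numbers is at most their weighted geometric mean. Hence $a_\alpha$ and $a_\beta$ satisfy the hypothesis of Lemma 8 with

$$\mu_T=\bigl(\kappa\,m^{|T|}\bigr)^{\ell_\nu-1}2^{E^\nu(T)}.$$

Apply the lemma with the cost vector $E^\nu+\ell_\nu\log m$. Its constant is

$$\Lambda=\frac2\eta\,\kappa^{\ell_\nu-1}\sum_Tm^{-|T|}=\frac2\eta\,\kappa^{\ell_\nu-1}\Bigl(1+\frac1m\Bigr)^m\le\kappa^{\ell_\nu},$$

so the fused vector $a_\nu$ satisfies (11).

Let $c$ be the vector at the root. Applying (6) at each internal node gives

$$\|\psi-c\|^2\le2\sum_j\epsilon_j+(k-1)\eta\le2\sum_j\epsilon_j+\frac\delta2.$$

For nonempty $T$ we have $\kappa m^{|T|}\le(\kappa m)^{|T|}$. Proposition 5 therefore applies to $c$ with the cost vector $\sum_j\lambda_jE^{(j)}+\ell\log(\kappa m)$. The resulting protocol has error at most $2\sum_j\epsilon_j+\delta$, and its overhead per sender is at most

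$$\ell\log\frac{12km}\delta+\log\frac{12m}{\delta^2}\le\bigl(H(\lambda)+3\bigr)\log\frac{12km}\delta.\qquad∎$$

## VI. Worked Examples

### A. The errors must add

One might hope to replace the sum of the errors by their mean or their maximum. The first example rules this out, and it shows that the factor two is needed as well.

**Proposition 9.** *Let $m=k\ge2$ and $0<\epsilon<1-\sqrt{1-1/k}$. There is a sequence of states $\psi_D$, each with $k$ one-way protocols of error at most $\epsilon$ and costs $E^{(1)},\dots,E^{(k)}$, with the following property. For any fixed $s$, every merging protocol of cost at most $\frac1k\sum_jE^{(j)}+s$ has error at least*

$$\bigl(1+\sqrt{1-1/k}\bigr)\,k\epsilon-o(1)\qquad(D\to\infty).$$

**Proof.** Define $q\in(0,1)$ by $\epsilon=q(1-\sqrt{1-1/k})$, so that $q=(1+\sqrt{1-1/k})k\epsilon$. Let $R$ and each $C_i$ have basis $|0\rangle,\dots,|D\rangle$, and set

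$$|\psi_D\rangle=\sqrt{1-q}\,|0\cdots0\rangle^{C}|0\rangle^B|0\rangle^R+\sqrt{\frac qk}\sum_{j=1}^k|\phi_j\rangle,$$

$$|\phi_j\rangle=\frac1{\sqrt D}\sum_{x=1}^D|x\rangle^{C_j}|0\cdots0\rangle^{[m]\setminus\{j\}}|j\rangle^B|x\rangle^R.$$

Then $\sigma=\operatorname{diag}(1-q,q/D,\dots,q/D)$.

In protocol $j$, sender $j$ measures in the standard basis at no cost, and every other sender teleports at cost $\log(D+1)$. On outcome $0$, the receiver holds a purification of the operator obtained from $\sigma$ by multiplying its last $D$ entries by $1-1/k$. By Uhlmann's theorem, the fidelity of the protocol is at least $1-q+q\sqrt{1-1/k}=1-\epsilon$.

Now consider any protocol in which each sender's cost is at most $y=(1-1/k)\log(D+1)+s$, and let $a$ be its witness. Criterion (1), with $T=\emptyset$ and with $T=\{j\}$, gives

$$|\langle0\cdots0|a\rangle|^2\le1-q,\qquad|\langle\phi_j|a\rangle|^2\le2^yq/D.$$

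The fidelity is thus at most $1-q+q\sqrt{k2^y/D}$, which tends to $1-q$. ∎

As $k$ grows, $1+\sqrt{1-1/k}$ tends to 2. The constant in Theorem 2 therefore cannot be lowered uniformly in $k$, whatever dimension-independent overhead is allowed. The same example shows that the factor of order $m$ in Corollary 3 is necessary.

### B. Some overhead is necessary

The second example concerns one-way protocols, the class produced by Theorem 2. It has two exact protocols, but any one-way protocol near their midpoint makes an error.

**Proposition 10.** *For every even $m\ge 2$ and every integer $d\ge2$, there is a state with two one-way protocols of error zero whose costs average to zero, such that:*

1. *in every one-way protocol of error zero, some sender has cost at least $\log d$;*
2. *every one-way protocol in which all costs are at most $\log d-1$ has fidelity at most $\exp(-m/(144d^4))$.*

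**Proof.** Let $C_1,C_2,R_1,R_2$ have dimension $d$. Write $\Phi$ for the maximally entangled density operator on $C_iR_i$, let $\pi=I/d^2$, and put

$$\rho^{C_1R_1C_2R_2}=\pi\otimes\pi+d^{-2}(\Phi-\pi)\otimes(\Phi-\pi).$$

The eigenvalues of $\Phi-\pi$ are $1-d^{-2}$ and $-d^{-2}$, so $\rho$ is a state. Divide the senders into $m/2$ pairs, give each pair its own copy of $\rho$, and let the receiver hold a purification.

The marginal $\rho^{C_2R_1R_2}$ is maximally mixed. Suppose the first sender of each pair teleports and the second keeps his share as the output register. The receiver can then decode exactly, and the cost for each pair is $(\log d,-\log d)$. Exchanging the roles gives the opposite cost.

For the lower bounds, refine the instruments so that each outcome has one Kraus operator $\Gamma_i$. This can only help the receiver. Fix an outcome of positive probability, and let $J_i$ be the state on $C_i^1R_i$ proportional to $\Gamma_i(\Phi\otimes I^{C_i^0})\Gamma_i^\dagger$. Its rank is at most $K_i$. With $\alpha_i=J_i^{C_i^1}\otimes I/d$, the conditional state of the first pair and its references is

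$$\zeta=\alpha_1\otimes\alpha_2+d^{-2}(J_1-\alpha_1)\otimes(J_2-\alpha_2).$$

Let $\tau_i$ be maximally mixed on $C_i^1R_i$, and put $\xi=\|\zeta-\tau_1\otimes\tau_2\|_1$. Completely depolarizing $R_1R_2$ sends $\zeta$ to $\alpha_1\otimes\alpha_2$ and fixes $\tau_1\otimes\tau_2$. Hence $\|\alpha_1\otimes\alpha_2-\tau_1\otimes\tau_2\|_1\le\xi$ and $\|\alpha_i-\tau_i\|_1\le\xi$. The triangle inequality and the rank bound now give

$$2\xi\ge d^{-2}\|J_1-\alpha_1\|_1\|J_2-\alpha_2\|_1,\qquad\|J_i-\alpha_i\|_1\ge2\Bigl(1-\frac{K_i}{dL_i}\Bigr)-\xi.\tag{12}$$

An exact protocol has $\xi=0$. Then (12) forces $K_i\ge dL_i$ for one of the two senders, which proves the first claim.

If $K_i/L_i\le d/2$ for both senders, then either $\xi>1$ or $2\xi\ge(1-\xi)^2/d^2$. In both cases $\xi\ge1/(3d^2)$, so $F(\zeta,\tau_1\otimes\tau_2)^2\le1-1/(36d^4)$. The conditional state of $C^1R$ is a product over the pairs, and the same bound holds for each factor. For every outcome, the squared fidelity after decoding is therefore at most $(1-1/(36d^4))^{m/2}$. Averaging over outcomes proves the second claim. ∎

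Suppose that, for a given even $m$, an overhead $s\ge0$ always suffices for one-way time-sharing of two exact protocols with error $\delta\le1/2$. Choose $d=\lceil2^{s+1}\rceil\le2^{s+2}$. Proposition 10 gives $\exp(-m/(144d^4))\ge1-\delta\ge\exp(-2\delta)$, and hence

$$s\ge\frac14\log\frac m\delta-5.$$

Theorem 2 achieves $s=4\log(24m/\delta)$. The optimal one-way overhead for two protocols is thus of order $\log(m/\delta)$ as $m/\delta$ grows.

## VII. A Variant: A Union Bound over Cuts

The vectors entering Lemma 8 need not come from $m$-sender protocols. For nonempty $T$, the *two-party problem at $T$* is the merging problem in which one sender holds $T$ and the receiver holds $\overline TB$. An $m$-sender protocol of cost $E$ solves it at cost $E(T)$, with no larger error. The next theorem goes in the other direction.

**Theorem 11 (Union bound).** *Let $E\in\mathbb R^m$ and $0<\delta<1$. Suppose that, for each nonempty $T$, the two-party problem at $T$ has a protocol with cost at most $E(T)$ and error at most $\epsilon_T$. Then $\psi$ has a one-way $m$-sender protocol with cost at most*

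$$E+(m+2)\log\frac{4^{m+1}}\delta$$

*and error at most $2\sum_{T\neq\emptyset}\epsilon_T+\delta$.*

**Proof.** Put $\eta=\delta/2^{m+1}$ and $\kappa=4^{m+1}/\delta$. For $n=m,m-1,\dots,0$ and $U\subseteq[n]$, we construct vectors $a_{n,U}$ of norm at most one with

$$a_{n,U}^{TR}\le\kappa^{m-n}2^{E(T)}\,I\otimes\sigma\qquad\text{whenever }T\cap[n]=U.$$

Take $a_{m,\emptyset}=\psi$. For $U\neq\emptyset$, let $a_{m,U}$ be the witness that Proposition 4 provides for the two-party problem at $U$.

To obtain $a_{n,U}$, apply Lemma 8 to $a_{n+1,U}$ and $a_{n+1,U\cup\{n+1\}}$, regrouping the systems as follows. The senders are $n+1,\dots,m$, with costs $E_{n+1},\dots,E_m$. The receiver holds $B$ and $[n]\setminus U$. The reference is $UR$, and the operator $2^{E(U)}I^U\otimes\sigma$ takes the place of $\sigma$.

For $T'\subseteq\{n+1,\dots,m\}$, the hypothesis of the lemma holds with $\mu_{T'}=\kappa^{m-n-1}2^{E(T')}$. The first vector supplies the bound if $n+1\notin T'$, and the second supplies it otherwise. Thus

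$$\Lambda\le\frac2\eta\,2^m\kappa^{m-n-1}=\kappa^{m-n},$$

as required.

There are $2^m-1$ fusions, so $c=a_{0,\emptyset}$ satisfies $\|\psi-c\|^2\le2\sum_T\epsilon_T+\delta/2$. Apply Proposition 5 with the cost vector $E+m\log\kappa$, and note that $12m/\delta^2\le\kappa^2$. ∎

In our measure of error, the bound obtained from [9] has terms of order $2^{|T|}\sqrt{\epsilon_T}$. Theorem 11 replaces them by $2\epsilon_T$, at the price of a larger overhead.

The constant 2 is again the best one valid for all $m$. Take the states of Proposition 9 with $k\ge3$, and let $E$ be the mean cost. Each singleton cut has error at most $\epsilon$. For $|T|\ge2$ and large $D$, we have $E(T)\ge\log(kD+1)$, which suffices to teleport the support of $\psi^T$ exactly. Hence $\sum_T\epsilon_T\le k\epsilon$, and the lower bound of Proposition 9 applies.

The sum in Theorem 11 has exponentially many terms, whereas the sum in Theorem 2 has only $k$. The last example shows that small errors on all the individual cuts are not enough to give a good protocol.

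**Proposition 12.** *Let $m\ge2$ and $N=\binom m{\lfloor m/2\rfloor}$. There are states $\psi_D$ and costs $E=E_D$ such that every two-party problem can be solved at cost at most $E(T)$ with error at most $1/N$. Yet, for every fixed $s$, the least error of an $m$-sender protocol of cost at most $E+s$ tends to 1 as $D\to\infty$.*

**Proof.** Put $r=\lfloor m/2\rfloor$ and $E_i=(\log D)/(r+1)$. Let $\psi_D=N^{-1/2}\sum_{|U|=r}\phi_U$, where

$$|\phi_U\rangle=\frac1{\sqrt D}\sum_{x=1}^D|x\cdots x\rangle^U|0\cdots0\rangle^{\overline U}|U\rangle^B|x\rangle^R.$$

Here $\sigma=I/D$, so the receiver can prepare the target from any state maximally entangled with $R$.

In the two-party problem at $T$, the receiver measures $U$ and announces it. If $U\not\subseteq T$, he already holds a copy of $x$. If $U\subseteq T$ and $|T|>r$, the sender teleports one copy, at cost $\log D\le E(T)$. In both cases the sender measures his remaining copies in the Fourier basis and reports the outcomes. The receiver is then maximally entangled with $R$. The only remaining case is $U=T$, which has probability at most $1/N$.

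On the other hand, let $a$ be the witness of an $m$-sender protocol with cost at most $E+s$. Criterion (1) at $T=U$ gives $|\langle\phi_U|a\rangle|^2\le2^{rs}D^{-1/(r+1)}$. The squared fidelity is therefore at most $N2^{rs}D^{-1/(r+1)}$, which tends to zero. ∎

By Proposition 4, these states satisfy each min-entropy inequality after smoothing by $\sqrt{2/N}$ in purified distance. The smoothing parameter in Conjecture 12 of [7] must therefore be exponentially small in $m$, even for a constant target error.

## VIII. Discussion

Time-sharing survives in one-shot state merging, although there are no copies to divide. Two protocols can be interpolated with an overhead logarithmic in $m/\delta$ and an error that does not depend on the number of senders. The proof works with whole protocols. Each one supplies a single vector that controls all the cuts, and that information is lost if the cuts are examined separately.

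The case $k=1$ of Theorem 2 also limits the value of interaction. Yamasaki and Murao [18] showed that two-way communication can lower the one-shot cost. If the error may rise from $\epsilon$ to $2\epsilon+\delta$, the saving from arbitrary interaction among all the parties is at most $3\log(12m/\delta)$ ebits per sender.

Three quantitative questions remain. We do not know whether the factor $H(\lambda)$ in the overhead is necessary. For fixed $k\ge2$, the best constant in the error lies between $1+\sqrt{1-1/k}$ and 2. Finally, our lower bound on the overhead covers only one-way protocols, and interactive protocols might time-share more cheaply.

Lemma 8 does not settle simultaneous smoothing in general, because the exponents of its output bounds must be additive over the senders, up to a common constant. That restriction costs nothing here, since entanglement costs have this form. The lemma may therefore be useful in other tasks with additive costs, such as distributed randomness extraction.

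## Appendix: Miscellaneous Facts

The Fuchs–van de Graaf inequalities state that $1-F\le\frac12\|\rho-\rho'\|_1\le\sqrt{1-F^2}$ for states $\rho,\rho'$ of fidelity $F$. We use Uhlmann's theorem in the following form. For vectors $\phi$ on $AB$ and $\theta$ on $AB'$, the maximum of $\langle\theta|(\mathrm{id}\otimes\mathcal N)(|\phi\rangle\langle\phi|)|\theta\rangle$ over channels $\mathcal N:B\to B'$ is $F(\phi^A,\theta^A)^2$. See [19] for both results.

**Lemma 13.** *For $S>0$ and Hermitian $M,Z$, we have $|\operatorname{Tr}MZ|\le\|Z\|_S\sqrt{\operatorname{Tr}M^2S}$. In particular, $\|Z\|_1\le\|Z\|_S\sqrt{\operatorname{Tr}S}$.*

**Proof.** Apply the Cauchy–Schwarz inequality in an eigenbasis of $S$, using $\sum_{r,r'}|M_{rr'}|^2(s_r+s_{r'})/2=\operatorname{Tr}M^2S$. For the second claim, take $M=\operatorname{sgn}Z$. ∎

**Lemma 14 (Compare to [14, 15]).** *If $GG^\dagger\le A+\Delta$ with $A>0$ and $\Delta\ge0$, then there is a matrix $Y$ with $YY^\dagger\le A$ and $\|G-Y\|_2^2\le\operatorname{Tr}\Delta$.*

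**Proof.** Put $W=A+\Delta$ and $Y=AW^{-1}G$, so that $G-Y=\Delta W^{-1}G$. Any $M$ with $0\le M\le W$ satisfies $MW^{-1}M\le M$. Hence

$$YY^\dagger\le AW^{-1}A\le A,\qquad(G-Y)(G-Y)^\dagger\le\Delta W^{-1}\Delta\le\Delta.\qquad∎$$
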